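# Constrained Mass Transport Across Barriers and Around Obstacles: Uniqueness and the Optimal Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraints on the intermediate densities turn optimal transport into a model of motion through barriers, around obstacles and across regions of prescribed density. The resulting problem is convex but not strictly convex, and its data are typically discontinuous. This paper proves that it nevertheless has a unique solution and that mass never splits or merges. The result holds in every dimension $d\ge2$, for piecewise smooth density constraints that include a finite ceiling, with or without convex density penalties and quadratic momentum penalties. No regularity or positivity is required of the initial and final densities. Almost every trajectory meets the discontinuities finitely many times and never touches an obstacle. Counterexamples show that uniqueness can fail if the ceiling is removed or if the bound is merely measurable.

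## 1 Introduction

Two facts underlie most uses of optimal transport with quadratic cost. Between absolutely continuous measures the optimal interpolation is unique, and it is carried by a map [2], [3]. Kerrache and Nakauchi [1] add a convex term in the density and momentum to the fluid dynamic formulation [4]. They compute interpolations under a variable upper bound, under a momentum penalty, and with the density frozen in a disk. They leave existence and regularity of solutions as open questions.

Their applications call for the same two facts. If the output is the interpolation, as in crowd evacuation, it should not depend on the solver. If the output is a matching, as in image registration, each point should have one destination. Neither property follows from convexity. The kinetic energy is homogeneous of degree one, so convexity determines the velocity field but not the amount of mass that follows each of its integral curves. Moreover, shortest paths around obstacles merge and separate, and with no bound on the density uniqueness is false.

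We show that any finite ceiling on the density restores both properties, even when the constraint jumps across hypersurfaces. The main difficulty lies on these hypersurfaces, where the velocity may be discontinuous and the flow may be grazing. The main new step is an identity showing that regularity in the tangential directions alone forces the normal flux to be strongly continuous.

Section 2 reviews earlier work and Section 3 formulates the problem. Section 4 states the results, and Section 5 gives applications and counterexamples. All proofs are in the supporting material, which follows the conclusion.

## 2 Related Work

Dynamic transport with congestion terms and density bounds was studied by Buttazzo, Jimenez and Oudet [5]. The setting closest to ours is that of Gladbach and Kopfer [6], who allow a measurable bound $\rho\le h(x)$. They establish compactness and lower semicontinuity, derive optimality conditions, and compute membrane and homogenization limits. Existence under affine constraints is proved in [7].

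Cardaliaguet, Mészáros and Santambrogio [8] treat a constant bound on the torus. They obtain uniqueness when the density penalty is strictly convex, and describe the motion by a measure on paths, as does [9] for the planning problem. Optimal maps around convex obstacles, without a density bound, are constructed in [10], [11]. To our knowledge, uniqueness was not known even for $\rho\le\mathbf 1_\Omega$ with $\Omega$ smooth and non-convex, which is the hourglass problem of [6].

Our strategy comes from DiPerna and Lions [12] and Ambrosio [13]: prove a chain rule for the continuity equation, then deduce that its flow is deterministic. Extending a chain rule to a hypersurface requires information on traces [14], [16], and can fail for fields that are regular only away from the hypersurface [15]. These results do not apply directly here, because the optimal velocity is defined only where $\rho>0$ and is not known to have bounded variation.

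Three further ideas are borrowed:

- Comparing a minimizer with deformed copies of itself, to estimate derivatives of the velocity, is due to Brenier [17]; see also [8], [18].
- Time convexity of the entropy for incompressible flows was proved by Lavenant [19] and by Baradat and Monsaingeon [20]. Lemma 4 localizes the heat flow competitor of [20]. Entropy convexity was used to exclude branching by Rajala and Sturm [21].
- The counterexample of Theorem 3 is inspired by the mixing constructions of Aizenman [22] and Depauw [23].

## 3 Problem Statement

Let $D$ be a flat torus of dimension $d\ge2$, let $Q=(0,1)\times D$, and let $\rho_0,\rho_1$ be probability densities. A pair $\mu=(\rho,m)$ is *admissible* if $0\le\rho\in L^\infty(Q)$, $m\in L^2(Q;\mathbb R^d)$ and
$$\partial_t\rho+\nabla\cdot m=0,\qquad \rho(0,\cdot)=\rho_0,\qquad\rho(1,\cdot)=\rho_1 .$$
Bounded solutions of continuity equations are always taken weakly continuous on $[0,1]$. Since $m\in L^2$, Lipschitz test functions are allowed. The problem is to minimize
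$$J(\mu)=\int_Q\frac{|m|^2}{2\rho}+I(\mu),\qquad I(\mu)=\int_Q f(x,\rho)+\psi(x)|m|^2, \tag{1}$$
over admissible pairs. Where $\rho=0$, the first integrand is $0$ if $m=0$ and $+\infty$ otherwise. Hard constraints correspond to infinite values of $f$.

We say that the data are *smooth on* an open set $\Omega$ if $\psi$ agrees on $\Omega$ with a function in $C^\infty(D)$ and
$$f(x,r)=h(x)\,F\big(r/h(x)\big),\qquad x\in\Omega,$$
for some positive $h\in C^\infty(D)$ and some convex lower semicontinuous $F:\mathbb R\to[0,\infty]$. Both $h$ and $F$ may depend on $\Omega$.

A point $x_0$ is *regular* if the data are smooth on a ball around it. It is an *interface point* if there are a ball $B\ni x_0$ and a smooth function $g$ on $B$, with $g(x_0)=0$ and $\nabla g\ne0$, such that the data are smooth on each of $B\cap\{g>0\}$ and $B\cap\{g<0\}$. No relation between the two sides is required. Our assumptions are as follows.

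**(A1) Finite ceiling.** The functions $f,\psi\ge0$ are Borel and $\psi$ is bounded. Each $f(x,\cdot)$ is convex, lower semicontinuous and infinite outside a fixed bounded interval $[0,M]$.

**(A2) Piecewise smoothness.** Every point outside a compact set $N$ of zero capacity is regular or an interface point.

Zero capacity means that there are smooth $\theta_k:D\to[0,1]$, equal to $1$ near $N$, with $\|\theta_k\|_{H^1}\to0$. Finite unions of compact smooth pieces of dimension at most $d-2$ have this property, so corners, edges and junctions are allowed.

The set $\Sigma$ of non-regular points is compact and Lebesgue-null. An *obstacle* is an open set on which $f(x,r)=\infty$ for all $r>0$. A bounded piecewise smooth domain with impermeable walls is covered by placing it in a large torus and making its exterior an obstacle.

## 4 Main Results

Throughout this section we assume (A1), (A2) and that some admissible pair has finite cost. For a minimizer we write $v=m/\rho$, with $v=0$ where $\rho=0$.

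**Theorem 1 (Uniqueness and structure of the solution).**

1. *Problem (1) has exactly one minimizer $(\rho,m)$, and $\rho\in C([0,1];L^1(D))$.*
2. *Exactly one probability measure on absolutely continuous solutions of $\dot\gamma=v(t,\gamma)$ has time marginals $\rho_t$. It is the image of $\rho_0$ under a Borel map $x\mapsto(X_t(x))_{t\in[0,1]}$ with $X_0(x)=x$. For each $t\in[0,1]$, the map $X_t$ is injective outside a $\rho_0$-null set.*
3. *For $\rho_0$-almost every $x$, the trajectory $X_t(x)$ lies in $\Sigma$ for only finitely many $t$. It never meets $N$ or the closure of an obstacle.*

In particular, every minimizing sequence converges weakly in $L^2$ to the same limit. When $I$ is a hard constraint on the density, two feasible densities at finite intrinsic distance are joined by exactly one constant-speed geodesic in the feasible set.

To prove the theorem, fix any minimizer. Call $\sigma$ a *part* of $\rho$ if
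$$0\le\sigma\le\rho,\qquad \partial_t\sigma+\nabla\cdot(\sigma v)=0\quad\text{in }Q .$$

**Theorem 2 (Parts do not mix).** *For any two parts $\sigma,\sigma'$, the quantity $\|\sigma_t-\sigma'_t\|_{L^1(D)}$ is constant on $[0,1]$.*

The proof is local and uses coordinates in which the weight $h$ disappears. At an interface point, complete $g$ to smooth coordinates $(y,g)$ centered there. On the two sides, $h\,dx=k_\pm(y,g)\,dy\,dg$ with $k_\pm$ smooth and positive. Put
$$z=\int_0^g k_\pm(y,s)\,ds\qquad\text{for }\pm g\ge0 .$$
The chart $\Lambda:x\mapsto(y,z)$ is bi-Lipschitz onto a small cube $W$ centered at $0$. On each closed side it agrees with a smooth diffeomorphism, and it sends $h\,dx$ to Lebesgue measure. At a regular point we do the same, with any $g$ and the same data on both sides.

In the variables $p=(t,y,z)$, set
$$\hat\sigma=\sigma/h,\qquad b=(b_0,\dots,b_d)=(1,D\Lambda\,v).$$
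For every part, $\hat\sigma$ is bounded, $\hat\sigma|b|^2$ is integrable and $\operatorname{div}_p(\hat\sigma b)=0$. A *box* is a set $G=(t_1,t_2)\times W'$, where $0<t_1<t_2<1$ and $W'$ is a smaller concentric cube. We also write $G=G'\times(-z_0,z_0)$, with $q=(t,y)\in G'$.

Let $\nu=d$ at a regular point and $\nu=d-1$ at an interface point. We mollify in the first $1+\nu$ variables only, so never across an interface. The kernel is $\eta=\omega^2$, where $\omega\in C_c^\infty(\mathbb R^{1+\nu})$ and $\int\eta=1$. With $\kappa=4|\nabla\omega|^2$, the rescaled kernels satisfy
$$|\nabla\eta_\varepsilon|=\varepsilon^{-1}\sqrt{\eta_\varepsilon\kappa_\varepsilon}. \tag{2}$$
Define the local variance of the velocity by
$$V_\varepsilon(p)=\min_{c\in\mathbb R^{1+d}}\int\eta_\varepsilon(w)\,\hat\rho(p-w)\,|b(p-w)-c|^2\,dw .$$

**Lemma 1 (Variance estimate).** *In every box, $\int_GV_\varepsilon\le C\varepsilon^2$ for small $\varepsilon$.*

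This replaces a Sobolev bound on $v$ and remains meaningful in the presence of vacuum. Away from $\Sigma$ it gives a chain rule.

**Lemma 2 (Chain rule at regular points).** *If $\sigma,\sigma'$ are parts, then $|\sigma-\sigma'|$ solves the continuity equation with velocity $v$ in $(0,1)\times(D\setminus\Sigma)$.*

At an interface, Lemma 1 says nothing about the normal direction. The next lemma recovers what is needed from the conservation of mass.

**Lemma 3 (Continuity of the normal flux).** *In a box at an interface point, the normal flux $j=\hat\sigma b_d$ of every part has a representative in $C\big((-z_0,z_0);L^2(G')\big)$.*

The last lemma excludes instantaneous mixing, in particular at $t=0$ and $t=1$, where Lemma 1 is unavailable.

**Lemma 4 (Continuity in time).** *Every part belongs to $C([0,1];L^1(D))$.*

## 5 Examples

### 5.1 A problem with barriers and obstacles

Consider the constraint $\rho\le h(x)$, where $h$ is piecewise smooth and, on each piece, either vanishes or is bounded away from zero. Take $F$ to be the indicator function of $[0,1]$ on the positive pieces. On the others take the indicator of $\{0\}$, with weight $1$. Theorem 1 then applies. This covers piecewise smooth barriers of the kind used in [1] and the hourglass of [6].

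Finite cost is automatic if $\rho_0,\rho_1\le h$ and $\{h>0\}$ is, up to a null set, a connected Lipschitz domain $\Omega$. Let $\bar\rho=h/\int h$ and solve $-\Delta\phi=\bar\rho-\rho_0$ in $\Omega$ with Neumann conditions. The pair $\big((1-t^2)\rho_0+t^2\bar\rho,\ 2t\nabla\phi\,\mathbf 1_\Omega\big)$ joins $\rho_0$ to $\bar\rho$ at finite cost, and the same construction works for $\rho_1$.

### 5.2 Problems with a frozen region or a momentum penalty

To freeze the density at a smooth positive profile $h$ in a disk, take $F$ to be the indicator of $\{1\}$ there. The momentum penalty of [1] is the term $\psi|m|^2$, and is covered whenever $\psi$ is piecewise smooth.

These two problems are posed in [1] without a ceiling. Theorem 1 applies once a ceiling, however large, is added. It follows that the problems without a ceiling have at most one minimizer with bounded density, and that such a minimizer is carried by an invertible flow.

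### 5.3 A problem without a ceiling

The following is an instance of the familiar branching of shortest paths around obstacles. Let $\Omega$ be the square $[-4,4]^2$ with the three open sets
$$\{10|x_1|+|x_2|<1\},\qquad\{40|x_1+1|<x_2\},\qquad\{40|x_1-1|<x_2\}$$
removed. Let $\rho_0$ and $\rho_1$ be uniform on the disks of radius $1/10$ about $(-2,3)$ and $(2,3)$.

**Proposition 1 (The ceiling is needed).** *The kinetic energy has more than one minimizer among curves of probability measures on $\Omega$ joining $\rho_0$ to $\rho_1$.*

By Section 5.1, the same problem has a unique solution under any finite ceiling satisfied by $\rho_0$ and $\rho_1$.

### 5.4 A problem with a measurable bound

**Theorem 3 (A ceiling alone is not enough).** *In dimension three there are a compact set $E$, a constant $M$ and densities $\rho_0,\rho_1$ for which the transport problem with the constraint $\rho\le M\mathbf 1_E$ has finite value and more than one minimizer.*

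## 6 Conclusion

Under piecewise smooth constraints with a finite ceiling, constrained transport determines one interpolation and one invertible transport map. Neither hypothesis can simply be omitted.

The proof uses the fact that the constraints do not depend on time, and it does not cover moving obstacles or hard constraints on the momentum. It also leaves open Lipschitz interfaces and measurable bounds in the plane. No dual variable is used, so the results neither require nor establish the existence of the saddle points assumed in [1].

---

# Supporting Material

## A Standard Results

**Superposition** ([24, Theorem 8.2.1]; see [8, Theorem 2.1] for the torus). Suppose that a weakly continuous curve of probability measures solves $\partial_t\rho+\nabla\cdot(\rho v)=0$ with $\iint|v|^2d\rho_t\,dt<\infty$. Then the $\rho_t$ are the time marginals of a probability measure $\pi$ on absolutely continuous integral curves of $v$. Conversely, by Jensen's inequality, a probability measure on curves with finite mean action $\frac12\int|\dot\gamma|^2$ induces a solution whose kinetic energy is at most that mean.

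**Parabolic systems** [25, Chapter 15]. Let $a>0$ be a smooth function on $D$ and $L$ a first order operator with smooth matrix coefficients. For smooth data, $\partial_su=\nabla\cdot(a\nabla u)+Lu$ has a unique smooth solution. The solution operator is bounded on each $H^k$, locally uniformly in $s\geq0$.

**Area formula.** If $\xi$ is an absolutely continuous real function and $\varphi\ge0$ is Borel, then $\int\varphi|\dot\xi|\,dt=\int\sum_{t:\,\xi(t)=z}\varphi(t)\,dz$.

We also use that integrals of nonnegative convex lower semicontinuous integrands are weakly lower semicontinuous on $L^2$. This follows from the lemmas of Fatou and Mazur.

## B Proofs

The proofs of Lemmas 1–4 do not use Theorems 1 and 2. Except in B.3, hats are dropped when working in a chart.

### B.1 Proof of Theorem 1

*Statement 1.* A pair of finite cost satisfies $\rho\le M$ and $\|m\|_2^2\le2MJ$. Admissibility passes to weak limits of such pairs and $J$ is weakly lower semicontinuous, so a minimizer exists.

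Let $\mu',\mu''$ be minimizers. Their midpoint is a minimizer; call its density $\rho$ and its velocity $v$. We have
$$\frac{|m'|^2}{\rho'}+\frac{|m''|^2}{\rho''}-\frac{|m'+m''|^2}{\rho'+\rho''}=\rho'|v'-v|^2+\rho''|v''-v|^2 .$$
Since $I$ is convex, the right side vanishes almost everywhere. Thus $\rho'/2$ and $\rho''/2$ are parts of $\rho$ with the same initial value. Theorem 2 gives $\rho'=\rho''$, and hence $m'=m''$. Continuity in time is Lemma 4.

*Statement 2.* Superposition provides a measure with the stated marginals. Let $\pi$ be any such measure, and write $e_t(\gamma)=\gamma(t)$. For every Borel set $A$ of curves, $\sigma^A_t=(e_t)_\#(\pi|_A)$ defines a part.

Fix $t$. If $A=e_s^{-1}(E)$, then $\|\sigma_s^A-\sigma_s^{A^c}\|_1=1$. By Theorem 2 the same holds at time $t$, so $\sigma^A_t$ and $\sigma^{A^c}_t$ are mutually singular. Hence $A$ agrees, up to a $\pi$-null set, with a set $e_t^{-1}(E')$.

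The sets $e_s^{-1}(E)$ generate the Borel $\sigma$-algebra of $C([0,1];D)$. Consequently $\gamma=Y^t(\gamma(t))$ for $\pi$-almost every $\gamma$, for some Borel map $Y^t$. Take $X=Y^0$. Then $e_0\circ Y^t$ inverts $X_t$ almost everywhere.

If $\pi'$ is another such measure, then $(\pi+\pi')/2$ is also induced by a map from the initial point. Therefore $\pi'=\pi$.

*Statement 3.* Almost every curve spends zero time in any given Lebesgue-null set, and has its endpoints outside $\Sigma$. Also,
$$\pi(\gamma\text{ meets }N)\le\int_D\theta_k\rho_0+\int_Q|\nabla\theta_k||m|\longrightarrow0 .$$

Take a box $G$ at an interface point and let $j=\rho b_d$. Let $n_\gamma(z)$ count the times at which $(t,\Lambda\gamma(t))\in G'\times\{z\}$. The area formula gives
$$\int n_\gamma(z)\,d\pi=\int_{G'}|j(q,z)|\,dq\qquad\text{for a.e. }z .$$
Choose $z_k\downarrow0$ such that this holds at $\pm z_k$. By Fatou's lemma and Lemma 3,
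$$\int\liminf_k\big(n_\gamma(z_k)+n_\gamma(-z_k)\big)\,d\pi\le2\int_{G'}|j(q,0)|\,dq<\infty. \tag{3}$$

Suppose that the graph of $\gamma$ stays in $G$ during a nondegenerate closed interval $T$, and that its last coordinate $z_\gamma$ vanishes somewhere in $T$. Every component of $\{t\in T:z_\gamma(t)\neq0\}$ has an endpoint where $z_\gamma=0$. It therefore contributes at least $1$ to the lower limit in (3). For almost every $\gamma$ there are thus finitely many components. The zero set of $z_\gamma$ in $T$ is null, so it is finite.

Countably many boxes cover $(0,1)\times(\Sigma\setminus N)$. The compact set $\{t:\gamma(t)\in\Sigma\}$ is therefore finite for almost every $\gamma$.

Finally, let $O$ be the union of all obstacles. A regular point of $\overline O$ has a neighborhood on which $\rho=0$, and almost no curve enters it. At an interface point of $\overline O$, the set $O$ meets one of the sides. On that whole side $F=\infty$ on $(0,\infty)$, so $\rho=0$ there. Lemma 3 gives $j(\cdot,0)=0$, and (3) shows that almost no curve meets $\{z=0\}$ in the box. A countable cover completes the proof. ∎

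### B.2 Proof of Theorem 2

Take a box at an interface point, and let $j,j'$ be the normal fluxes of $\sigma,\sigma'$. Both have the sign of $b_d$, so the normal flux of $|\sigma-\sigma'|$ is
$$j^*=|j_+-j'_+|-|j_--j'_-| .$$
By Lemma 3, $j^*$ is continuous in $z$ with values in $L^2(G')$.

Points with $z\ne0$ are regular, so $\operatorname{div}(|\sigma-\sigma'|b)=0$ there by Lemma 2. For $\varphi\in C_c^\infty(G)$, the function $\varphi\min(|z|/\varepsilon,1)$ belongs to $H_0^1(G\setminus\{z=0\})$. Using it as a test function gives
$$\int\min\Big(\frac{|z|}\varepsilon,1\Big)|\sigma-\sigma'|\,b\cdot\nabla\varphi=-\frac1\varepsilon\Big(\int_0^\varepsilon-\int_{-\varepsilon}^0\Big)\int_{G'}\varphi j^*\,dq\,dz .$$
The right side tends to zero. Hence $|\sigma-\sigma'|$ solves the continuity equation in $(0,1)\times(D\setminus N)$.

Test this equation with $\zeta(t)(1-\theta_k(x))$, where $\zeta\in C_c^\infty(0,1)$. Since $|\sigma-\sigma'||v|\le|m|\in L^2$, letting $k\to\infty$ gives
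$$\int_0^1\zeta'(t)\,\|\sigma_t-\sigma'_t\|_1\,dt=0 .$$
The norm is continuous on $[0,1]$ by Lemma 4, so it is constant. ∎

### B.3 Proof of Lemma 1

Choose $\chi\in C_c^\infty(W)$ equal to $1$ near $\overline{W'}$, and $\zeta\in C_c^\infty(0,1)$ equal to $1$ near $[t_1,t_2]$. With $\mathbf e_i$ the coordinate vectors, define
$$\xi_i=\partial_z(z\chi)\,\mathbf e_i-\partial_{y_i}(z\chi)\,\mathbf e_d,\qquad1\le i<d .$$
At a regular point, also define $\xi_d=\partial_{y_1}(y_1\chi)\,\mathbf e_d-\partial_z(y_1\chi)\,\mathbf e_1$. Each $\xi_i$ is divergence free and equals $\mathbf e_i$ near $\overline{W'}$. For $i<d$ it is tangent to $\{z=0\}$.

Let $\Phi^i$ be the flow of $\xi_i$. For small $w=(w_0,\dots,w_\nu)$, put
$$\tau(t)=t+\zeta(t)w_0,\qquad\Psi_t=\Phi^1_{\zeta(t)w_1}\circ\dots\circ\Phi^\nu_{\zeta(t)w_\nu}.$$
Transfer $\Psi_t$ to $D$ through $\Lambda$ and extend it by the identity. Then $T_w(t,x)=(\tau(t),\Psi_t(x))$ is bi-Lipschitz and is the identity near $t=0$ and $t=1$. Define
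$$\rho^w_{\tau(t)}=(\Psi_t)_\#\rho_t,\qquad v^w\circ T_w=\frac{D\Psi_t\,v+\partial_t\Psi_t}{\tau'} .$$
Composing test functions with $T_w$ shows that $\mu^w=(\rho^w,\rho^wv^w)$ is admissible.

In the chart, $\Psi_t$ preserves Lebesgue measure and, at an interface, preserves each side. Put $A=D(\Lambda^{-1})$ and $\hat v=D\Lambda\,v$. The contribution of the chart to $J(\mu^w)$ is
$$\int_0^1\!\!\int_W\frac1{\tau'}\Big(\frac{\hat\rho}2+(\psi h)(\Psi_t)\,\hat\rho^2\Big)\big|A(\Psi_t)(D\Psi_t\hat v+\partial_t\Psi_t)\big|^2+\tau'F_\pm(\hat\rho).$$
Outside the chart, the terms containing $m$ are divided by $\tau'$ and the term $f$ is multiplied by $\tau'$.

The terms containing $f$ or $F_\pm$ are affine in $w$. No point changes side, so the other integrands are smooth in $w$, with derivatives bounded by $C(1+\rho|v|^2)$. Thus $w\mapsto J(\mu^w)$ is $C^2$. It has a minimum at $0$, so
$$J(\mu^w)\le J(\mu)+C|w|^2 .$$

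The average $\bar\mu=\int\mu^w\eta_\varepsilon(w)\,dw$ is admissible; let $\bar v$ be its velocity. Jensen's inequality for $I$ and the variance identity for the kinetic energy give
$$J(\mu)\le J(\bar\mu)\le\int J(\mu^w)\eta_\varepsilon\,dw-\frac12\int_Q\int\rho^w|v^w-\bar v|^2\eta_\varepsilon\,dw .$$
The last double integral is therefore at most $C\varepsilon^2$.

Near $\overline G$, the map $T_w$ is the translation by $w$ in the chart. At each fixed point, passing to the chart multiplies all the $\rho^w$ by the same bounded scalar and all the $v^w$ by the same bounded matrix. Taking $c=(1,D\Lambda\,\bar v)$ in the definition of $V_\varepsilon$ proves the lemma. ∎

### B.4 Proof of Lemma 2

Work in a box at a regular point, and write $\sigma-\sigma'=u\rho$ with $|u|\le1$. A subscript $\varepsilon$ on a density or flux denotes convolution with $\eta_\varepsilon$. The minimum defining $V_\varepsilon$ is attained at $c=(\rho b)_\varepsilon/\rho_\varepsilon$, where we set $c=0$ if $\rho_\varepsilon=0$.

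Since $\rho_\varepsilon|c|^2\le(\rho|b|^2)_\varepsilon$, dominated convergence allows us to choose $0<\delta\le\varepsilon$ such that
$$e=\frac{\delta}{\rho_\varepsilon+\delta}\sqrt{\rho_\varepsilon}\,|c|\qquad\text{satisfies}\qquad\|e\|_{L^2(G)}\le\varepsilon .$$
Define the smooth functions
$$U=\frac{(u\rho)_\varepsilon}{\rho_\varepsilon+\delta},\qquad R=(u\rho b)_\varepsilon-U(\rho b)_\varepsilon .$$
Both $(\rho b)_\varepsilon$ and $(u\rho b)_\varepsilon$ are divergence free. For smooth $\beta$ it follows that
$$\operatorname{div}\big(\beta(U)(\rho b)_\varepsilon+\beta'(U)R\big)=\beta''(U)\,\nabla U\cdot R. \tag{4}$$

In the next integrals, $U$ and $c$ are evaluated at $p$, and $\rho,u,b$ at $p-w$. We have
$$R=\int\eta_\varepsilon\rho\,(u-U)(b-c)\,dw+\delta Uc,\qquad(\rho_\varepsilon+\delta)\nabla U=\int\nabla\eta_\varepsilon\,\rho\,(u-U)\,dw .$$
Put $H^2=\int\kappa_\varepsilon\rho|u-U|^2dw$. The Cauchy–Schwarz inequality and (2) give
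$$|R|\le\sqrt{\rho_\varepsilon}\,\big(2\sqrt{V_\varepsilon}+e\big),\qquad|\nabla U|\le\frac{\sqrt{\rho_\varepsilon}\,H}{\varepsilon(\rho_\varepsilon+\delta)} .$$
By Lemma 1,
$$\|R\|_{L^2(G)}\le C\varepsilon,\qquad \int_G|\nabla U||R|\le C\|H\|_{L^2(G)} .$$

The functions $H$ are uniformly bounded. Consider a Lebesgue point of $\rho$, $u\rho$ and $u^2\rho$. If $\rho>0$ there, then $U\to u$ and $H\to0$. If $\rho=0$ there, then $H^2\le4\kappa_\varepsilon*\rho\to0$. Hence $\|H\|_{L^2(G)}\to0$.

Passing to the limit in (4) gives $\operatorname{div}(\beta(u)\rho b)=0$. Let $\beta$ tend uniformly to the absolute value on $[-1,1]$. ∎

### B.5 Proof of Lemma 3

Write $\sigma b=(n,j)$, where $n=\sigma(b_0,\dots,b_{d-1})$. Then $\partial_zj=-\operatorname{div}_qn$ with $n,j\in L^2$. So $z\mapsto j(\cdot,z)$ has a representative that is continuous in $H^{-1}(G')$, and we use this representative.

Mollification acts on $q$ only. The function $j_\varepsilon$ is smooth in $q$ and absolutely continuous in $z$, and
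$$\partial_z(j_\varepsilon^2)+\operatorname{div}_q(j_\varepsilon n_\varepsilon)=\sum_{i=0}^{d-1}\big(n_{\varepsilon,i}\,\partial_ij_\varepsilon-j_\varepsilon\,\partial_in_{\varepsilon,i}\big). \tag{5}$$

The derivatives of the density cancel on the right side. To see this, let $c=(\sigma b)_\varepsilon/\sigma_\varepsilon$ where $\sigma_\varepsilon>0$; elsewhere the right side vanishes. For $i<d$,
$$\partial_i(\sigma b)_\varepsilon=c\,\partial_i\sigma_\varepsilon+E_i,\qquad E_i(p)=\int\partial_i\eta_\varepsilon(w)\,\sigma(p-w)\big(b(p-w)-c(p)\big)\,dw .$$
The coefficient of $\partial_i\sigma_\varepsilon$ in (5) is $n_{\varepsilon,i}c_d-j_\varepsilon c_i=0$.

The vector $c$ minimizes the variance weighted by $\sigma$. Since $\sigma\le\rho$, that variance is at most $V_\varepsilon$. By (2) and the boundedness of $\sigma$, we get $|E_i|\le C\varepsilon^{-1}\sqrt{V_\varepsilon}$. The right side of (5) is thus bounded by
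$$C\,|(\sigma b)_\varepsilon|\,\varepsilon^{-1}\sqrt{V_\varepsilon}.$$

Multiply (5) by $\theta^2$, where $\theta\in C_c^\infty(G')$, and integrate between two levels $z_1<z_2$. For small $\varepsilon$, Lemma 1 gives
$$\Big|\,\|\theta j_\varepsilon(\cdot,z_2)\|_2^2-\|\theta j_\varepsilon(\cdot,z_1)\|_2^2\,\Big|\le C_\theta(L+L^2),\qquad L=\|\sigma b\|_{L^2(G'\times(z_1,z_2))}. \tag{6}$$

Take one of the two levels to be a level at which $j\in L^2(G')$. Then (6) bounds $\|\theta j_\varepsilon(\cdot,z)\|_2$ uniformly in $z$ and $\varepsilon$. Since $\theta$ is arbitrary, $j(\cdot,z)\in L^2_{\rm loc}(G')$ for every $z$, and $z\mapsto\theta j(\cdot,z)$ is bounded and weakly continuous in $L^2$.

We may now let $\varepsilon\to0$ in (6) at any two levels. This shows that $\|\theta j(\cdot,z)\|_2$ is continuous in $z$, so $\theta j$ is strongly continuous. Applying this in a slightly larger box, with $\theta=1$ on $G'$, finishes the proof. ∎

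### B.6 Proof of Lemma 4

Restrictions of a minimizer to time intervals, and their time reversals, are minimizers for their own endpoints. Rescaling time multiplies $f$ by a positive constant relative to the other terms. It therefore suffices to prove continuity at $t=0$.

Since $\Sigma$ is null and $\sigma$ is bounded, it is enough to show that $\chi\sigma_t\to\chi\sigma_0$ in $L^2$ whenever $\chi\in C_c^\infty(B)$ and the data are smooth on the ball $B$.

Choose $\theta\in C_c^\infty(B;[0,1])$ equal to $1$ near $\operatorname{supp}\chi$. Put $\psi_0=\theta\psi$ and $\ell=\nabla\log h$. Split the minimizer as
$$\rho^1=\sigma,\qquad\rho^2=\rho-\sigma,\qquad m^i=\rho^iv .$$
For densities $r^1,r^2$ and momenta $n^1,n^2$ on $D$, with sums $r$ and $n$, define
$$K=\int_D\sum_i\frac{|n^i|^2}{2r^i}+\psi_0|n|^2,\qquad S_a=\int_Da\Big(\sum_ir^i\log r^i+\psi_0r^2\Big).$$
Let $K(t)$ and $S(t)$ be the values of $K$ and $S_{\chi^2}$ on the split minimizer. We will prove that
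$$S(t_0)\le(1-t_0)S(0)+t_0S(1)+C\sqrt{t_0},\qquad0<t_0<1. \tag{7}$$
Constants below do not depend on $t_0$ or on the parameters $\delta,\lambda\in(0,1]$.

*Step 1: a localized diffusion.* Let $a=\chi^2+\delta$, so that $|\nabla a|+a\le C\sqrt a$. Put $\mathcal Dr=a(\nabla r-r\ell)=ah\nabla(r/h)$. Let $P_s$ and $\vec P_s$ be the solution operators on $D$ of
$$\partial_sr=\nabla\cdot\mathcal Dr,\qquad\partial_sn_l=\nabla\cdot(a\nabla n_l)-\sum_k\partial_ka\,\partial_ln_k-a\ell_l\,\nabla\cdot n .$$
The right side of the second equation equals
$$(\mathcal D(\nabla\cdot n))_l+\sum_k\partial_k\big(a(\partial_kn_l-\partial_ln_k)\big).$$
The last sum is divergence free, so $\nabla\cdot\vec P_sn=P_s\nabla\cdot n$. By the maximum principle for $r/h$, the operator $P_s$ preserves strict positivity and $P_sr\le C\sup r$.

Take smooth solutions with $r>0$ and put $u=n/r$. Integration by parts gives
$$\frac d{ds}\int\frac{|n|^2}{2r}\le\int r\big(-a|\nabla u|^2+C\sqrt a\,|u||\nabla u|+C|u|^2\big)\le C\int\frac{|n|^2}r,$$
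$$\frac d{ds}\int\psi_0|n|^2\le\int\psi_0\big(-2a|\nabla n|^2+C\sqrt a\,|n||\nabla n|\big)+\int|n|^2\,\nabla\cdot(a\nabla\psi_0)\le C\int|n|^2 .$$
All densities used below are uniformly bounded, so $\int|n^i|^2\le CK$. Hence $K$ grows by at most a factor $e^{Cs}$ when both components are evolved.

*Step 2: the competitor.* Mollify $(\rho^i,m^i)$ in space at scale $\delta$ and add $\delta$ to each density. Call the result $(\rho^i_\delta,m^i_\delta)$, and let $K_\delta(t)$ be its value of $K$. These pairs solve the continuity equation. Jensen's inequality and the $L^2$ convergence of the momenta give
$$\int_0^1 K_\delta\le C,\qquad \limsup_{\delta\to0}\int_0^1K_\delta\le\int_0^1K .$$

Let $s(t)=\lambda\min\{t(1-t_0),\,t_0(1-t)\}$ and define
$$r^i_t=P_{s(t)}\rho^i_{\delta,t},\qquad n^i_t=\vec P_{s(t)}m^i_{\delta,t},\qquad\tilde m^i=n^i-s'\,\mathcal Dr^i .$$
Then $\partial_tr^i+\nabla\cdot\tilde m^i=0$, and $r^i=\rho^i_\delta$ at $t=0$ and $t=1$. The $r^i$ are positive, smooth in space and absolutely continuous in time.

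Let $\tilde K(t)$ and $\tilde S(t)$ be the values of $K$ and $S_a$ on $(r^i,\tilde m^i)$, and put $\tilde m=\tilde m^1+\tilde m^2$. Convexity of $K$ in the momenta and Step 1 give
$$\tilde K+s'Z\le e^{Cs}K_\delta,\qquad Z=\int_D\sum_i\frac{\tilde m^i\cdot\mathcal Dr^i}{r^i}+2\psi_0\,\tilde m\cdot\mathcal Dr .$$
The continuity equations give
$$\tilde S'-Z=\int_D\sum_i\tilde m^i\cdot\big((1+\log r^i)\nabla a+a\ell\big)+2r\,\tilde m\cdot\big(\nabla(a\psi_0)+a\psi_0\ell\big).$$
Since $r^i(1+|\log r^i|)^2$ is bounded, $|\tilde S'-Z|\le C\tilde K^{1/2}$.

Now integrate in time, using $s\le\lambda t_0$ and $\|s'\|_{2}\le\lambda\sqrt{t_0}$:
$$\int\tilde K+\int s'\tilde S'\le e^{C\lambda t_0}\int K_\delta+C\lambda\sqrt{t_0}\Big(\int\tilde K\Big)^{1/2}.$$
The second term on the left equals $\lambda\big[\tilde S(t_0)-(1-t_0)\tilde S(0)-t_0\tilde S(1)\big]$, which is bounded. Hence $\int\tilde K\le C$, and therefore
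$$\int\tilde K+\lambda\big[\tilde S(t_0)-(1-t_0)\tilde S(0)-t_0\tilde S(1)\big]\le\int K_\delta+C\lambda\sqrt{t_0}. \tag{8}$$

*Step 3: the limit $\delta\to0$.* The $\tilde m^i$ are bounded in $L^2(Q)$, so the $r^i$ are equicontinuous in time with values in $H^{-1}$. Along a subsequence, $\tilde m^i\rightharpoonup m^{\lambda,i}$ and $r^i_t\rightharpoonup\rho_t^{\lambda,i}$ for every $t$. The sum $\mu^\lambda=(\rho^\lambda,m^\lambda)$ of the two limits is admissible.

Outside $\operatorname{supp}\chi$ we have $a\equiv\delta$. Testing the equations of Step 1 there shows that $r^i-\rho^i_\delta$, $n^i-m^i_\delta$ and $s'\mathcal Dr^i$ are $O(\delta)$ against each smooth test function. Thus $\mu^\lambda=\mu$ outside $\operatorname{supp}\chi$.

To control the density penalty, let $F_k\uparrow F$ be nonnegative, convex and Lipschitz. The function $u=P_s(\rho^1_{\delta,t}+\rho^2_{\delta,t})/h$ solves $h\,\partial_su=\nabla\cdot(ah\nabla u)$. By convexity, after smoothing $F_k$ if necessary,
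$$\frac d{ds}\int\theta F_k(u)\,h\le\int F_k(u)\,\nabla\cdot(ah\nabla\theta)\le C_k\delta .$$
The last inequality holds because $a\equiv\delta$ near the support of $\nabla\theta$. Integrate in $s$, let $\delta\to0$, and then let $k\to\infty$. This gives, for every $t$,
$$\int\theta f(x,\rho_t^\lambda)\le\int\theta f(x,\rho_t).$$

Since $\mu^\lambda=\mu$ wherever $\theta<1$, the density penalty has not increased and the integral of $(\psi-\psi_0)|m|^2$ is unchanged. The kinetic energy is subadditive, and it is additive for the split minimizer because both components have velocity $v$. Therefore
$$0\le J(\mu^\lambda)-J(\mu)\le\liminf_{\delta\to0}\int\tilde K-\int K .$$
Also $\tilde S(0)\to S(0)$ and $\tilde S(1)\to S(1)$, by bounded strong convergence. From (8) and lower semicontinuity we obtain
$$S_{\chi^2}\big(\rho^{\lambda,1}_{t_0},\rho^{\lambda,2}_{t_0}\big)\le(1-t_0)S(0)+t_0S(1)+C\sqrt{t_0}.$$

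*Step 4: conclusion.* For smooth $\varphi$, the equation for $P_s$ gives
$$\Big|\int\varphi\,(\rho_{t_0}^{\lambda,i}-\rho_{t_0}^i)\Big|\le C\lambda\|\varphi\|_{C^2}.$$
Letting $\lambda\to0$ and using lower semicontinuity again proves (7). In particular, $\limsup_{t\to0}S(t)\le S(0)$.

The functional $S_{\chi^2}-\frac1{2M}\int\chi^2(r^1)^2$ is convex and weakly lower semicontinuous on pairs of densities with values in $[0,M]$. It follows that $\limsup_{t\to0}\|\chi\sigma_t\|_2\le\|\chi\sigma_0\|_2$. Together with weak continuity, this gives strong convergence. ∎

### B.7 Proof of Proposition 1

Let $x$ and $x'$ lie in the two disks. A path in $\Omega$ from $x$ to $x'$ first meets the lines $x_1=-1,0,1$ at heights $y_1\le0$, $|y_2|\ge1$ and $y_3\le0$. Its length is at least the length $L(y)$ of the polygon through these points, and $L$ is convex.

At $y=(0,\pm1,0)$ we have
$$\partial_{y_1}L\le-\frac{x_2}{|x-(-1,0)|}+\frac1{\sqrt2}<0,\qquad \pm\partial_{y_2}L=\sqrt2>0,$$
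and likewise $\partial_{y_3}L<0$. So these two points minimize $L$ on the two convex pieces of its range. The corresponding polygons lie in $\Omega$ and have equal length. Both are therefore shortest paths.

Take an optimal coupling for the squared path distance in $\Omega$. Move all mass at constant speed along the upper polygons, or all of it along the lower ones. By superposition, both motions minimize the kinetic energy. Only the second puts mass in $\{x_2<0\}$. ∎

### B.8 Proof of Theorem 3

We construct disjoint tracks that together have positive volume. Each track forks into two branches of equal length, which later rejoin.

*Step 1: the cross-sections.* Let $\vartheta=1/40$ and $r_n=2^{-n}+3^{-n}$ for $n\ge1$. Let $\lambda$ equal $1$ on $(-\infty,1]$, equal $\vartheta$ on $[2,\infty)$, and be affine in between. For $z\le1$ and $\alpha\in\{0,1\}^{\mathbb N}$, put
$$c_z(\alpha)=\sum_{n\ge1}\lambda(2^nz)\,r_n\alpha_n .$$
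This is jointly continuous. It is $2$-Lipschitz in $z$, because only the $n$-th coefficient varies on $[2^{-n},2^{1-n}]$.

Write $c_z(\alpha)=\vartheta\beta(\alpha)+\sum d_n\alpha_n$, where $\beta(\alpha)=\sum2^{-n}\alpha_n$. The sequence $2^nd_n$ is positive and strictly decreasing, so $d_n>\sum_{k>n}d_k$. The second sum is thus strictly increasing in the lexicographic order. Hence $c_z$ is injective and
$$|c_z(\alpha)-c_z(\alpha')|\ge\vartheta\,|\beta(\alpha)-\beta(\alpha')| .$$
Under fair coin tossing $\beta$ is uniform, so the law of $c_z$ has density at most $1/\vartheta$.

We claim that for $0<z\le1$, the numbers $z/8$ and $z/4$ are not both differences of values of $c_z$. Choose $n$ with $z\in[2^{-n},2^{1-n}]$, so that $r_n/2\le z\le2r_n$. Note that $r_{k-1}\ge2r_k$ for all $k\geq2$.

If two sequences first differ before index $n$, their values differ by at least $(1-\vartheta)r_n$. Otherwise their difference lies within $\vartheta r_n$ of $0$ or of $\pm\lambda(2^nz)r_n$. Now
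$$2\vartheta r_n<z/8<z/4<(1-\vartheta)r_n .$$
Both numbers would have to lie within $\vartheta r_n$ of $\lambda(2^nz)r_n$. This is impossible because they differ by $z/8>2\vartheta r_n$.

*Step 2: the tracks.* An *address* is a pair $\omega=(\alpha,\alpha')$ of sequences, and $\mathbb P$ denotes fair coin tossing on addresses. Define $C_z(\omega)$ and $e(z)$ in $\mathbb R^2$ as follows:

- For $-1\le z\le1$, let $C_z(\omega)=(c_z(\alpha),c_z(\alpha'))$ and $e(z)=z_+\,(1/8,1/4)$.
- For $1\le z\le2$, let $C_z=C_1$ and let $e(z)$ be $e(1)$ rotated by the angle $\pi(z-1)$.
- For $2\le z\le4$, let $C_z=C_{3-z}$ and $e(z)=-e(3-z)$.

The curves
$$\gamma^\pm_\omega(z)=\big(C_z(\omega)\pm\tfrac12e(z),\,z\big),\qquad-1\le z\le4,$$
have a common Lipschitz constant $L$. Their union $E$ is compact. Place it in a large torus.

For $0<z<3$, the vector $e(z)$ is not a difference of values of $C_z$. On $(0,1]\cup[2,3)$ this is the claim of Step 1. On $[1,2]$ it holds because $|e|=\sqrt5/8$ exceeds $\tfrac32\sqrt2\,\vartheta$, the diameter of the range of $C_1$.

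Consequently each point of $E$ has a unique address, which depends continuously on the point by compactness. The space of addresses is totally disconnected, so every path in $E$ has constant address.

The points with address $\omega$ form a vertical segment, then two arcs that meet only at heights $0$ and $3$, then another vertical segment. The length of $\gamma_\omega^\pm$ on $[0,1]$ equals that of $\gamma_\omega^\mp$ on $[2,3]$, and the two curves have the same length on $[1,2]$. Thus the two arcs have the same length $\ell_\omega$.

*Step 3: two minimizers.* Let $\rho_0$ and $\rho_1$ be the laws of $\gamma^+_\omega(z)$, where $\omega$ has law $\mathbb P$ and $z$ is independent and uniform on $[-1,0]$ and $[3,4]$ respectively.

A feasible pair of finite energy lifts by superposition to a measure on paths in $E$. A path with address $\omega$ has length at least $-z(0)+\ell_\omega+z(1)-3$. Given $\omega$, this quantity has mean $1+\ell_\omega$. By Jensen's inequality, the kinetic energy is at least
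$$\frac12\int(1+\ell_\omega)^2\,d\mathbb P .$$

Now move every particle along $\gamma^+_\omega$ at constant speed $1+\ell_\omega$. This transports $\rho_0$ to $\rho_1$ with mean action equal to the lower bound. Given $\omega$, the position in arclength is uniform on an interval of length one at every time, so the height has density at most $L$. By Step 1, the spatial density is at most $M=L\vartheta^{-2}$.

The motion therefore satisfies $\rho\le M\mathbf 1_E$ and is a minimizer. The same holds with $\gamma^-_\omega$ in place of $\gamma^+_\omega$. In the region $0<z<3$, the two minimizers are nonzero and are carried by disjoint sets. ∎
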